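# The Optimal Decay Rate of the Tail of Queue Length Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a transmitter that serves a packet queue over one of $N$ channels with unknown success probabilities. Policies that probe the channels while the queue is empty are known to keep the queue length regret bounded on every stabilizable system. We ask how fast the tail of the regret, meaning the part accrued after time $T$, can vanish under such a policy. For every $N$ and every system, we determine the best exponential decay rate exactly. This rate is zero if and only if some channel's success probability equals the arrival rate, however poor that channel is compared with the best one. The policy that attains the rate is tuned to the system. We also give a single index policy, with no parameters, that comes within a factor $O(N)$ of the optimal rate on all systems whose probabilities are bounded away from $0$ and $1$. It is asymptotically optimal as the arrival rate approaches the rate of any channel, and in particular in heavy traffic. No single policy can improve the order of the factor $N$.

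## I. Introduction

Consider a transmitter that holds a queue of packets and may use one of $N$ channels in each time slot. Each channel delivers a frame with a fixed probability that the transmitter does not know. When the queue is empty, the transmitter can test a channel without delaying any packet. Stahlbuhk, Shrader, and Modiano [1] modeled the channels as servers and studied the queue length regret, which is the expected total backlog of a learning policy in excess of that of a controller that knows the best server. They showed that the free tests make this regret bounded whenever the best server is faster than the arrivals. They also defined the *tail* of the regret, $L(T)$, as the part accrued after time $T$, and noted that it tends to zero. In this work, we ask how fast it can do so.

One might expect exponential decay, since a positive fraction of the slots is empty and estimates improve exponentially with the number of samples. This reasoning is valid when free observations come from an outside source, as in [2]. In a queue, however, their supply depends on the policy's own choices.

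Suppose that a policy has settled on the wrong server. If this server is faster than the arrivals, the queue often empties and free samples correct the error. If it is slower, the growing backlog reveals the error. But if its rate equals the arrival rate, the history resembles that of a nearly saturated system that is being run correctly. In such a system, a bounded-regret policy can hardly explore. We show that this is an obstruction to exponential decay, and that it is the only one.

Our results are as follows, where $\lambda$ is the arrival rate and $\mu_i$ is the rate of server $i$.

1. Among policies with bounded regret on all stabilizable systems, the best value of $\liminf_T-\frac1T\log L(T)$ on a given system is an explicit quantity $\Gamma$, defined in (7) (Theorems 1 and 2).
2. We have $\Gamma=0$ exactly when some $\mu_i$ equals $\lambda$. In that case every such policy has $L(T)=e^{-o(T)}$.
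3. One parameter-free policy has an exponentially decaying tail wherever $\Gamma>0$. Its exponent is within a factor $O(N)$ of $\Gamma$ for rates bounded away from $0$ and $1$. As $\lambda\to\mu_i$, both its exponent and $\Gamma$ are asymptotic to $(\mu_i-\lambda)^2/(4\mu_i(1-\mu_i))$ (Theorem 3).
4. Every policy loses a factor of order $N$ on some system (Theorem 4).

In particular, the optimal exponent is not monotone in the load. The simulations in [1] use service rates $(0.1,0.3,0.5,0.7)$ with $\lambda=0.4$, $0.5$, and $0.6$. An exponential tail is achievable in the first and third systems, but not in the second.

Earlier work on this model has measured other things. Krishnasamy et al. [3] showed that the excess backlog at time $t$ is at best of order $1/t$, up to logarithmic factors, for policies that schedule suboptimal servers only rarely, even in empty slots. Freund, Lykouris, and Weng [4] bounded the largest time-averaged excess backlog. The closest work after [1] is that of Lee and Kim [5], who obtained bounded regret for general bounded distributions together with an adversarial guarantee. They bound the limit of the regret. To our knowledge, neither an exponential upper bound on the tail nor a limit on its exponent was previously known.

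Our problem is also related to fixed-budget best arm identification [6]. In an ordinary bandit, logarithmic regret is incompatible with an exponentially small error probability [7], whereas empty slots allow a queue to have both small regret and small error. No identification algorithm is optimal on all instances at once [8], [9], and Theorem 4 is a result of the same kind. In the terminology of [9], $1/\Gamma$ plays the role of the oracle difficulty of the class of bounded-regret policies.

We borrow several techniques. The converse uses a change of measure in the manner of [10] and [6], here with a system that switches its best server partway through. The tuned policy samples the most informative server, as in Chernoff's sequential tests [11], and uses the square-root forced exploration of [12]. The index policy resembles those of [13] and [14], with the observed arrivals serving as the reference level.

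Section II sets up the problem and defines $\Gamma$. Section III proves the converse, and Section IV analyzes the two policies. Section V treats the dependence on $N$, and Section VI concludes. The lemmas are proved in the appendices.

## II. Problem Setup

### A. Problem Description

We use the model of [1]. In slots $t=0,1,\dots$, the arrivals $A(t)$ and the services $D^i(t)$ offered by the servers $i\in[N]$, $N\ge2$, are independent Bernoulli variables with means $\lambda$ and $\mu_i$. A policy $\pi$ chooses a server $u(t)$, possibly at random, based on the history $H(t)$ of earlier arrivals, decisions, and observed services. It then observes $D(t)=D^{u(t)}(t)$, even if the queue is empty. The backlog satisfies
$$Q(t+1)=(Q(t)-D(t))^++A(t),\qquad Q(0)=0. \tag{1}$$

Let $\mathcal P$ be the set of systems $\nu=(\lambda,\vec\mu)$ that have all rates in $(0,1)$, a unique best server $i^*$, and $\mu_{i^*}>\lambda$. We abbreviate the subscript $i^*$ to $*$. Define
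$$\epsilon_i=\mu_i-\lambda,\quad \epsilon=\epsilon_*,\quad \delta=\min_i|\epsilon_i|,\quad \Delta_i=\mu_*-\mu_i,\quad \Delta=\min_{i\ne i^*}\Delta_i .$$
Let $v$ be the smallest value of $x(1-x)$ over $x\in\{\lambda,\mu_1,\dots,\mu_N\}$.

Let $Q^*(t)$ be the backlog when $i^*$ is always scheduled. The regret and its tail are
$$R^\pi_\nu(T)=\sum_{t<T}E[Q^\pi(t)-Q^*(t)],\qquad L^\pi_\nu(T)=\sum_{t\ge T}E[Q^\pi(t)-Q^*(t)].$$
We study the *tail exponent*
$$\gamma^\pi(\nu)=\liminf_{T\to\infty}-\frac1T\log L^\pi_\nu(T).$$
Let $\Pi_0$ be the set of policies with $R^\pi_\nu(T)=O(1)$ for every $\nu\in\mathcal P$. The main theorem of [1] shows that $\Pi_0$ is not empty. Restricting to $\Pi_0$ excludes policies that succeed on one system merely by guessing its best server.

### B. Analyzing the Tail of the Regret

Slot $t$ is *empty* if $Q(t)=0$ and *busy* otherwise. Let $I(t)$ count the empty slots before $t$, and let $n_i(t)$ count the slots before $t$ in which server $i$ is scheduled. A *mistake* is a busy slot with $u(t)\ne i^*$. Let $p(t)$ be the probability that slot $t$ is a mistake. Let $B_t$ be the event that some slot $\sigma<t$ is a mistake and $Q(s)>0$ for all $s\in[\sigma,t]$.

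The following lemma reduces the study of the tail to the study of mistakes. Both halves restate sample path arguments from [1].

**Lemma 1.** *For every policy and every $\nu\in\mathcal P$,*
$$E[Q^\pi(t+1)-Q^*(t+1)]\ge\Delta\,p(t),\qquad E[Q^\pi(t)-Q^*(t)]\le t\,P(B_t).$$

Let $d(x,y)$ be the Kullback–Leibler divergence between Bernoulli distributions. It satisfies $2(x-y)^2\le d(x,y)\le (x-y)^2/(y(1-y))$. Define
$$\theta_i=-2\log\Big(\sqrt{\lambda\mu_i}+\sqrt{(1-\lambda)(1-\mu_i)}\Big),\qquad \beta_i=\frac12\log\frac{\mu_i(1-\lambda)}{\lambda(1-\mu_i)}, \tag{2}$$
and let $\theta=\min_i\theta_i$. Thus $\theta_i$ is twice the Bhattacharyya distance between the arrivals and server $i$. Direct calculation gives
$$E\big[e^{\beta_i(A(t)-D^i(t))}\big]=e^{-\theta_i}. \tag{3}$$
The variational formula for the divergence then gives, for all $a,x\in[0,1]$,
$$d(a,\lambda)+d(x,\mu_i)\ge\theta_i+\beta_i(a-x), \tag{4}$$
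with equality at $a=x=\sqrt{\lambda\mu_i}\,e^{\theta_i/2}$. Hence $\theta_i=\min_x\{d(x,\lambda)+d(x,\mu_i)\}$. The bounds on $d$, and the mean value theorem for $\beta_i$, yield
$$\epsilon_i^2\le\theta_i\le\epsilon_i^2/v,\qquad |\beta_i|\le|\epsilon_i|/(2v). \tag{5}$$

We can now define the optimal exponent. For servers $j\ne k$ and $(\rho,x)\in[0,1]^2$, let
$$F_{jk}(\rho,x)=d(\rho x,\lambda)+\rho\,d(x,\mu_j)+(1-\rho)\max\{d(x,\mu_j),d(x,\mu_k)\}, \tag{6}$$
and let
$$\Gamma(\nu)=\min_{j\ne k,\ i^*\in\{j,k\}}\ \min_{(\rho,x)\in[0,1]^2}F_{jk}(\rho,x). \tag{7}$$

The quantity $F_{jk}$ is the cost per slot, in log-probability, of a misleading history. In this history, servers $j$ and $k$ appear tied at rate $x$, and server $j$ carries the traffic at load $\rho$. The first term pays for the arrivals. The second pays for the busy slots, in which the policy has no freedom. The third pays for the empty slots, which the policy may spend on whichever server is more revealing.

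We will also compare $\Gamma$ with the simpler quantity
$$G=\min\Big\{\delta^2,\ \epsilon\Delta^2,\ \min_{j\ne i^*:\,\epsilon_j>0}\epsilon_j\Delta_j^2\Big\},$$
where a minimum over an empty set is infinite.

**Proposition 1.** *We have $\Gamma\le\theta$ and $\Gamma\le G/v^2$. Moreover, $\Gamma=0$ if and only if $\mu_j=\lambda$ for some $j$.*

*Proof.* Every server occurs as $j$ in (7), and $\min_xF_{jk}(1,x)=\theta_j$. Hence $\Gamma\le\theta\le\delta^2/v$. If $\epsilon_j>0$, then
$$F_{jk}(\lambda/\mu_j,\mu_j)=\frac{\epsilon_j}{\mu_j}d(\mu_j,\mu_k)\le\frac{\epsilon_j(\mu_j-\mu_k)^2}{v^2}.$$
This gives $\Gamma\le G/v^2$. Finally, the minimum in (7) is attained, and the maximum in (6) is positive because $\mu_j\ne\mu_k$. So $F_{jk}(\rho,x)=0$ exactly when $\rho=1$ and $x=\mu_j=\lambda$. ∎

We use one concentration bound repeatedly. The *drift* of a process $X$ in slot $s$ is the conditional mean of $X(s+1)-X(s)$ given $H(s)$ and $u(s)$. Suppose that $X(s)$ is determined by $H(s)$, starts at $0$, and has bounded increments. By the Azuma–Hoeffding inequality, the event
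$$\Big|X(s)-\sum_{r<s}(\text{drift of }X\text{ in slot }r)\Big|\le t^{2/3}\quad\text{for all }s\le t \tag{8}$$
fails with probability at most $2te^{-ct^{1/3}}$. Here $c>0$ depends only on the bound on the increments.

## III. Tail of Bounded-Regret Policies

In this section, we show that no policy in $\Pi_0$ has an exponent above $\Gamma$. On any system, such a policy must give almost every busy slot to the best server. We apply this fact to systems that generate the misleading histories described after (7). When $j=i^*$, such a history need not contain a late mistake, so we provoke one by breaking the tie in the other direction partway through.

**Theorem 1.** *For every $\pi\in\Pi_0$ and $\nu\in\mathcal P$, we have $\gamma^\pi(\nu)\le\Gamma(\nu)$. If $\mu_j=\lambda$ for some $j$, then $L^\pi_\nu(T)=e^{-o(T)}$.*

*Proof.* Fix a pair $(j,k)$ as in (7), a point $(\rho,x)\in(0,1)^2$, and $\eta>0$. Write $a=\rho x$, $F=F_{jk}(\rho,x)$, and $M=\max\{d(x,\mu_j),d(x,\mu_k)\}$.

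Put $x_j=x_k=x$, and $x_i=\min\{\mu_i,x\}$ for all other $i$. Then $d(x_i,\mu_i)\le M$ for every $i$, because $x<\mu_i$ implies $d(x,\mu_i)\le d(x,\mu_*)$. Let $\nu_j$ be the system $(a,\vec x)$ with $x_j$ raised to $x+h$, and define $\nu_k$ likewise. Choose $h\in(0,1-x)$ so small that raising either rate changes its divergence from the corresponding rate of $\nu$ by at most $\eta$, and that $(\rho-\frac a{x+h})M\le\eta$. Both $\nu_j$ and $\nu_k$ belong to $\mathcal P$.

Let $w$ be the member of $\{j,k\}$ other than $i^*$. Let $P_n$ be the law under which the slots before $n$ follow $\nu_j$ and all later slots follow $\nu_w$. Let $\Lambda(t)$ be the log-likelihood ratio of $H(t)$ under $P_n$ relative to $\nu$. Let $\tau$ be the first busy slot $t\ge n$ with $u(t)\ne i^*$. We claim that the following hold with $P_n$-probability tending to one:

- (a) $\tau<\infty$.
- (b) At most $\sqrt n$ busy slots before $\tau$ use a server other than $j$.
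- (c) Both $\Lambda$ and $Q$ satisfy (8) for every $t\ge n$.

By Lemma 1, on each system in $\mathcal P$ the number of busy slots not given to that system's best server has finite mean. There are almost surely infinitely many busy slots, since one follows each arrival. So (a) holds almost surely under $\nu_w$, and hence under $P_n$, which is absolutely continuous with respect to that law.

If $w=j$, then $P_n$ is the law under $\nu_j$, and (b) follows from Markov's inequality. Otherwise $j=i^*$. Then every busy slot in $[n,\tau)$ uses $j$, and Markov's inequality applies to the slots before $n$. Claim (c) follows from a union bound over $t\ge n$.

Assume (a)–(c). Let $b(s)$ count the busy slots before $s$, and let $\sigma$ be the last empty slot before $\tau$. The drift of $Q$ is $a$ in an empty slot and at least $a-(x+h)$ in a busy slot. Therefore $0=Q(\sigma)\ge a\sigma-(x+h)b(\sigma)-\tau^{2/3}$. All slots in $(\sigma,\tau)$ are busy, so
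$$b(\tau)\ge\frac{a}{x+h}\,\tau-O(\tau^{2/3}).$$
The drift of $\Lambda$ is at most $d(a,\lambda)+d(x,\mu_j)+\eta$ when server $j$ is used, and at most $d(a,\lambda)+M+\eta$ in every slot. Server $j$ is used at least $b(\tau)-\sqrt n$ times, and $d(x,\mu_j)\le M$. Hence, for large $n$,
$$\Lambda(\tau)\le(F+2\eta)\tau+O(\tau^{2/3})\le(F+3\eta)\tau .$$

The event $\{\tau=t\}$ is determined by $H(t)$ and $u(t)$, and it makes slot $t$ a mistake for $\nu$. Changing measure, we obtain for all large $n$
$$\frac12\le\sum_{t\ge n}P_n\big(\tau=t,\ \Lambda(t)\le(F+3\eta)t\big)\le\sum_{t\ge n}e^{(F+3\eta)t}p(t). \tag{9}$$
By Lemma 1, $p(t)\le L^\pi_\nu(t)/\Delta$. If $\gamma^\pi(\nu)>F+3\eta$, the right side of (9) would therefore tend to zero. So $\gamma^\pi(\nu)\le F+3\eta$. The first assertion follows by letting $\eta\to0$ and using the continuity of $F_{jk}$.

For the second assertion, take $j$ with $\mu_j=\lambda$ and take $k=i^*$. With probability tending to one, $[n,2n]$ contains more than $\sqrt n$ busy slots, and then (b) forces $\tau\le2n$. The sums in (9) may thus be restricted to $t\le2n$. This gives $L^\pi_\nu(n)\ge\frac\Delta2e^{-2(F+3\eta)n}$ for all large $n$, and $F+3\eta$ can be made arbitrarily small. ∎

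## IV. Policies with Exponentially Decaying Tails

Bounded regret does not by itself give a positive exponent. Consider the policy $\pi_3$ of [1] on a system with some $\mu_j<\lambda$. After a time-out, that policy makes $O(n^\kappa)$ uniformly random explorations in $n$ slots, for some $\kappa<1$, and otherwise follows the largest of a fresh set of sample means. With probability $e^{-O(T^\kappa)}$, the first busy period times out, all of its explorations up to time $T$ pick $j$, the first of them succeeds, and the queue never empties. Slot $T$ is then a mistake, so the exponent is zero.

In Subsection IV-A, we show that Theorem 1 is tight on every system. In Subsection IV-B, we give one policy that does well on all systems at once.

### A. A Policy Tuned to One System

**Theorem 2.** *For every $\nu\in\mathcal P$, there is a policy $\pi_\nu\in\Pi_0$ with $\gamma^{\pi_\nu}(\nu)=\Gamma(\nu)$. Consequently,*
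$$\max_{\pi\in\Pi_0}\gamma^\pi(\nu)=\Gamma(\nu).$$

In this subsection, $i^*$, $\beta_*$, and $\Gamma$ refer to the target $\nu$, which need not be the true system. Let $\hat\lambda(t)$ and $\hat\mu_i(t)$ be the sample means of all observations before $t$, set to zero when there are none. The policy measures the evidence against $\nu$ by
$$Z(t)=t\,d(\hat\lambda(t),\lambda)+\sum_in_i(t)\,d(\hat\mu_i(t),\mu_i).$$
This is the log-likelihood ratio of $H(t)$ relative to $\nu$, maximized over all rates. We say that $\nu$ is *rejected* in slot $t$ if
$$Z(t)\ge\Gamma t+\beta_*Q(t)-t^{9/10}. \tag{10}$$
The test is made afresh in each slot. The policy is shown in Fig. 1.

> **In an empty slot $t$:**
> If $\min_in_i(t)<2\sqrt t$, schedule a least-sampled server (a *forced* slot). Otherwise, schedule a maximizer of $d(\hat\mu_i(t),\mu_i)$.
>
> **In a busy slot $t$ in which $\nu$ is not rejected:**
> Schedule $i^*$.
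>
> **In a busy slot $t$ in which $\nu$ is rejected:**
> If $\min_in_i(t)<\sqrt t$, schedule a least-sampled server (a *forced* slot). Otherwise, schedule a maximizer of $\hat\mu_i(t)$.

*Fig. 1. Policy $\pi_\nu$.*

The proof uses three lemmas. The first treats the case where the target is the true system. A mistake made at a large backlog lasts longer, and the term $\beta_*Q(t)$ in (10) demands enough extra evidence to pay for this.

**Lemma 2.** *Under $\pi_\nu$ on the system $\nu$,*
$$P(B_t)\le e^{\beta_*+\Gamma}(t+1)^{2N+2}e^{-\Gamma t+t^{9/10}}.$$

On a system with a different best server, we need the evidence to grow fast enough to satisfy (10). The next lemma supplies the required drift inequalities. This is where the form of (7) is used.

**Lemma 3.** *Let $(a,\vec x)\in\mathcal P$ have best server $k\ne i^*$. Write $d_0=d(a,\lambda)$, $d_i=d(x_i,\mu_i)$, and $M=\max_{i\in[N]}d_i$. Then*
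$$d_0+d_j-\beta_*(a-x_j)\ge\Gamma\quad\text{for }j\in\{i^*,k\}. \tag{11}$$
*Moreover, there is a real number $y$ such that*
$$d_0+M-ya\ge\Gamma,\qquad d_0+d_j-y(a-x_j)\ge\Gamma\quad\text{for }j\in\{i^*,k\}. \tag{12}$$

Once a false target stays rejected, the policy follows its estimates and the queue drains. The larger sampling threshold in empty slots then ends forced exploration in busy slots.

**Lemma 4.** *The policy $\pi_\nu$ belongs to $\Pi_0$.*

*Proof of Theorem 2.* By Lemma 1, $L^{\pi_\nu}_\nu(T)\le\sum_{t\ge T}tP(B_t)$. Lemma 2 therefore gives $\gamma^{\pi_\nu}(\nu)\ge\Gamma$. Lemma 4 and Theorem 1 complete the proof. ∎

### B. A Single Policy for All Systems

We now dispense with the target. Let $Y_i(n)$ be the sum of $A-D$ over the first $n$ slots, busy or empty, in which server $i$ is scheduled. Let $z_i(t)=Y_i(n_i(t))/n_i(t)$, with $z_i(t)=0$ if $n_i(t)=0$. This estimates $\lambda-\mu_i$. Define the index
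$$\phi_i(t)=n_i(t)\,\big(z_i(t)^+\big)^{3/2}.$$

> **In an empty slot:**
> Schedule the next server in a fixed cyclic order that advances only in empty slots.
>
> **In a busy slot $t$:**
> Schedule a server with the smallest $\phi_i(t)$. Among these, choose one with the smallest $z_i(t)$.

*Fig. 2. Policy $\pi^\circ$.*

As long as some server appears to keep up with the arrivals, the policy of Fig. 2 uses the one that appears best. It explores in busy slots only when none does. Informally, a power below $2$ makes it abandon a nearly critical server quickly enough, and a power above $1$ keeps it from overreacting to a mild bad run of the best server.

**Theorem 3.** *The policy $\pi^\circ$ has the following properties.*

*(i) It belongs to $\Pi_0$.*

*(ii) For every $\nu\in\mathcal P$,*
$$\gamma^{\pi^\circ}(\nu)\ge\frac{G}{305N}\ge\frac{v^2}{305N}\,\Gamma(\nu).$$

*(iii) Fix $\vec\mu$ and any server $i$, and let $\lambda\to\mu_i$ with $\lambda\neq\mu_i$ and $\nu\in\mathcal P$. Then*
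$$\gamma^{\pi^\circ}(\nu)\sim\Gamma(\nu)\sim\theta_i\sim\frac{(\mu_i-\lambda)^2}{4\mu_i(1-\mu_i)}.$$

The case $i=i^*$ of (iii) is the heavy-traffic limit.

For the analysis, give each server its own i.i.d. sequence of pairs $(A,D^i)$, and reveal the next pair whenever that server is scheduled. This does not change the law of the history. Each $Y_i$ is then a random walk, defined for all $n$, with mean step $-\epsilon_i$. The dynamics (1) and the cyclic rule give, for every $s$,
$$\sum_iY_i(n_i(s))\ge Q(s)-I(s)\ge-I(s),\qquad I(s)\le N\big(\min_in_i(s)+1\big). \tag{13}$$

For $K\ge1$, let $\mathcal G(t,K)$ be the event that
$$|Y_i(n)-Y_i(m)+\epsilon_i(n-m)|\le\sqrt{(n-m)K}\quad\text{for all }i\text{ and }0\le m<n\le t.$$
Each such increment is a sum of $2(n-m)$ independent variables, each with a range of length one. Hoeffding's inequality gives
$$P(\mathcal G(t,K)^c)\le2Nt^2e^{-K}. \tag{14}$$

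On $B_t$, let $\sigma$ denote the last mistake before $t$. Then $I(t)=I(\sigma)$, and every slot in $(\sigma,t)$ is busy and uses $i^*$.

The next three lemmas are deterministic. The first shows that mistakes can occur only while samples are scarce, and that the index confines the walks to a strip.

**Lemma 5.** *On $\mathcal G(t,K)$, the following hold.*

*(a) If slot $s<t$ is a mistake with $u(s)=j$, then $n_*(s)\le K/\epsilon^2$ or $I(s)\le5NK/\Delta_j^2$. In either case, $I(s)\le5NK/\min\{\epsilon,\Delta_j\}^2$.*

*(b) If in addition $\epsilon_j<0$ and $\delta>0$, then $n_j(s)+1\le5K/(|\epsilon_j|^{3/2}\delta^{1/2})$.*

*(c) For all $i$ and $n\le n_i(t)$, we have $|Y_i(n)|\le NW$, where $W=t^{1/3}K^{2/3}\epsilon^{-1/3}+I(t)+1$.*

The second lemma counts the slots before $t$. A server slower than the arrivals is limited by its index. A faster one cannot run for long without producing empty slots, and these are limited by Lemma 5(a).

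**Lemma 6.** *If $\delta>0$, then $t\le304NK/G$ on $\mathcal G(t,K)\cap B_t$.*

To obtain the sharp constant in (iii), we weight the walks. For $\delta>0$, let
$$r_j=\beta_j\theta/\theta_j,\qquad V(t)=\sum_jr_jY_j(n_j(t)).$$

**Lemma 7.** *In the setting of Theorem 3(iii), there is a constant $C$, depending only on $\vec\mu$, with the following property. If $\lambda$ is close enough to $\mu_i$ and $\theta t\ge1$, then $V(t)\ge-C\theta^{7/6}t$ on $\mathcal G(t,\theta t)\cap B_t$.*

*Proof of Theorem 3.* (i) Take $K=t^{1/7}$. On $\mathcal G(t,K)\cap B_t$, Lemma 5(a) gives $I(t)=I(\sigma)=O(K)$. Hence $NW\le w$ for a deterministic $w$ of order $t^{3/7}$. Some server has $n_i(t)\ge t/N$. By Lemma 5(c), its walk stays in $[-w,w]$ for its first $\lfloor t/N\rfloor$ steps.

The steps of each walk are bounded and have positive variance. By the Berry–Esseen theorem, there is a block length of order $w^2$ over which the walk moves by more than $2w$ with probability at least $1/2$. Disjoint blocks are independent. So for large $t$, the probability that some walk is confined in this way is at most $Ne^{-ct^{1/7}}$, for some $c>0$. Together with (14), this gives $\sum_ttP(B_t)<\infty$. Lemma 1 now gives bounded regret.

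(ii) If $\delta=0$, then $G=0$ and the claim follows from (i). Otherwise, take $K=Gt/(305N)$ with $t$ large enough that $K\ge1$. By Lemma 6, $\mathcal G(t,K)\cap B_t$ is empty. So $P(B_t)\le2Nt^2e^{-Gt/(305N)}$ by (14). Lemma 1 and Proposition 1 give the result.

(iii) Since $\theta/\theta_j\le1$, Jensen's inequality and (3) give $E[e^{r_j(A-D^j)}]\le e^{-\theta}$ for every $j$. Conditioning slot by slot gives $E[e^{V(t)}]\le e^{-\theta t}$. By Lemma 7, (14), and Markov's inequality,
$$P(B_t)\le2Nt^2e^{-\theta t}+e^{-\theta(1-C\theta^{1/6})t}.$$
Combining this with Lemma 1, Theorem 1, and Proposition 1 gives
$$\theta(1-C\theta^{1/6})\le\gamma^{\pi^\circ}(\nu)\le\Gamma(\nu)\le\theta .$$
For $\lambda$ near $\mu_i$, we have $\theta=\theta_i$, which tends to zero. A Taylor expansion of (2) gives the last equivalence. ∎

## V. Systems with Many Servers

Adding copies of a suboptimal server does not change $\Gamma$, but it weakens the guarantee of Theorem 3(ii). We now show that every policy suffers such a loss. Let $\nu^k$ be the system with $\lambda=1/2$, $\mu_k=3/4$, and all other rates equal to $1/4$. By (7) and Proposition 1, $\Gamma(\nu^k)$ is a positive constant that depends on neither $k$ nor $N$.

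**Theorem 4.** *For $N\ge4$ and every policy $\pi$, there is a $k\in[N]$ with $\gamma^\pi(\nu^k)\le(3\log3)/N$.*

*Proof.* Let $P_0$ be the law when $\lambda=1/2$ and all servers have rate $1/4$. Let $P_k$ be the law under $\nu^k$. There is a $k$ such that $E_0[n_k(2T)]\le2T/N$ for infinitely many $T$. Consider such a $T$, and let $\mathcal A$ be the event that some busy slot in $[T,2T)$ uses a server other than $k$.

Under $P_0$, the backlog dominates a random walk with mean step $1/4$. So all slots in $[T,2T)$ are busy with probability tending to one. Also, $P_0(n_k(2T)\ge T)\le2/N\le1/2$. Hence $P_0(\mathcal A)\ge1/3$ when $T$ is large.

The divergence between the laws of $H(2T)$ under $P_0$ and $P_k$ is $E_0[n_k(2T)]\,d(\frac14,\frac34)\le(T\log3)/N$. The data-processing inequality gives
$$\frac13\log\frac1{P_k(\mathcal A)}-\log2\le d\big(P_0(\mathcal A),P_k(\mathcal A)\big)\le\frac{T\log3}N .$$
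By Lemma 1, $L^\pi_{\nu^k}(T)\ge\frac12P_k(\mathcal A)\ge\frac1{16}3^{-3T/N}$ for infinitely many $T$. ∎

## VI. Conclusion

We determined the best exponent at which the tail of queue length regret can decay under a policy whose regret is bounded on all stabilizable systems. The exponent depends on how far every server is from the arrival rate, including servers that an informed controller would never use. It vanishes exactly when one of these distances is zero. A simple index policy obtains exponential decay in every other case, has the best possible dependence on $N$, and is asymptotically optimal near each vanishing point.

Our results concern the tail and do not optimize the total regret. It remains open to describe exactly which exponents one policy can achieve simultaneously on different systems, and to find the best subexponential decay when a server's rate equals the arrival rate.

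## Appendix A: Proof of Lemma 1

A policy observes only one server per slot. The law of its history is therefore unchanged if we set $D^i(t)=\mathbf 1\{U_t\le\mu_i\}$, where the $U_t$ are i.i.d. uniform variables on $[0,1]$. Run both queues on the same $A(t)$ and $U_t$. Then $Q^\pi(t)\ge Q^*(t)$ by induction, and (1) gives
$$Q^\pi(t+1)-Q^*(t+1)\ge\mathbf 1\{Q^\pi(t)>0\}\big(D^{i^*}(t)-D(t)\big).$$
Taking expectations proves the first inequality.

For the second, suppose that $B_t$ fails and $Q^\pi(t)>0$. Let $s$ be the last empty slot before $t$. Then $Q^\pi(s+1)=A(s)\le Q^*(s+1)$, and both controllers use $i^*$ throughout $(s,t)$. So $Q^\pi(t)\le Q^*(t)$. On $B_t$, the difference is at most $t$. ∎

## Appendix B: Proof of Lemma 2

At time $\sigma$, the vector of sample means takes at most $(\sigma+1)^{2N+1}$ values. For each fixed value, the likelihood ratio of $H(\sigma)$ relative to $\nu$ has mean one. Since $e^{Z(\sigma)}$ is one of these ratios,
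$$E[e^{Z(\sigma)}]\le(\sigma+1)^{2N+1}.$$

Suppose that $B_t$ occurs and $\sigma$ is the last mistake before $t$. Then (10) holds at time $\sigma$, and
$$0<Q(t)\le Q(\sigma)+1+\sum_{s=\sigma+1}^{t-1}\big(A(s)-D^{i^*}(s)\big).$$
For fixed $\sigma$, the sum is independent of $H(\sigma)$. By (3) and Markov's inequality, the probability of this event is at most
$$E\big[\mathbf 1\{\nu\text{ is rejected in slot }\sigma\}\,e^{\beta_*(Q(\sigma)+1)}\big]\,e^{-\theta_*(t-\sigma-1)}.$$
By (10) and $\theta_*\ge\Gamma$, this is at most $e^{\beta_*}E[e^{Z(\sigma)}]\,e^{-\Gamma(t-1)+t^{9/10}}$. Summing over $\sigma<t$ proves the lemma. ∎

## Appendix C: Proof of Lemma 3

By (4), the left side of (11) is at least $\theta_j+(\beta_j-\beta_*)(a-x_j)$. The product is zero for $j=i^*$. It is positive for $j=k$, because $\beta_k<\beta_*$ and $a<x_k$. Since $\theta_j\ge\Gamma$, this proves (11).

Next, we show that
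$$\max\{d(z,\mu_*),d(z,\mu_k)\}\le M\quad\text{for all }z\in[x_{i^*},x_k]. \tag{15}$$
If $z\le\mu_*$, then $d(z,\mu_*)\le d_{i^*}$. If $z>\mu_*$, then $d(z,\mu_*)\le d(z,\mu_k)\le d_k$. Similarly, if $z\ge\mu_k$, then $d(z,\mu_k)\le d_k$. If $z<\mu_k$, then $d(z,\mu_k)\le d(z,\mu_*)\le d_{i^*}$.

Let $y_0=(d_0+M-\Gamma)/a$. If $\beta_*\le y_0$, then $y=\beta_*$ satisfies (12), by (11). Otherwise take $y=y_0<\beta_*$, so that the first inequality in (12) is an equality.

If $x_j\le a$, the second inequality follows from (11). If $x_j>a$, put $\rho=a/x_j$, and let $j'$ be the other member of $\{i^*,k\}$. By (15),
$$\rho\big[d_0+d_j-y(a-x_j)\big]+(1-\rho)\big[d_0+M-ya\big]=d_0+\rho d_j+(1-\rho)M\ge F_{jj'}(\rho,x_j)\ge\Gamma .$$
The second bracket equals $\Gamma$, so the first is at least $\Gamma$. ∎

## Appendix D: Proof of Lemma 4

Let the true system be $\nu'=(a,\vec x)\in\mathcal P$, with best server $k$. The event $B_t$ now refers to mistakes for $\nu'$. Define $d_0$, $d_i$, and $M$ as in Lemma 3. Implied constants may depend on $\nu$ and $\nu'$.

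Choose $\xi>0$ so small that, whenever $|\hat\mu_i-x_i|\le\xi$ for all $i$, server $k$ is the only maximizer of $\hat\mu_i$, and every maximizer of $d(\hat\mu_i,\mu_i)$ has $d_i=M$. Let $\Lambda(s)$ be the log-likelihood ratio of $H(s)$ under $\nu'$ relative to $\nu$. Then $Z(s)\ge\Lambda(s)$, and $\Lambda$ has drift $d_0+d_{u(s)}$.

Let $\mathcal E_t$ be the event that $\Lambda$ and $Q$ satisfy (8), and that $|\hat\mu_i(s)-x_i|\le\xi$ whenever $s\le t$ and $n_i(s)\ge t^{1/4}$. By the bound on (8) and Hoeffding's inequality, $P(\mathcal E_t^c)\le e^{-ct^{1/4}}$ for some $c>0$ and all large $t$. By Lemma 1, it suffices to show that $\mathcal E_t$ excludes $B_t$ for large $t$. Assume $\mathcal E_t$.

Call a slot in $[\sqrt t,t)$ *regular* if it is not forced. Each forced slot before $t$ increases a count that is below $2\sqrt t$. So all but $O(\sqrt t)$ slots before $t$ are regular. A regular empty slot uses a server with $d_i=M$. A regular busy slot uses $k$ if $\nu$ is rejected, and $i^*$ otherwise.

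We first show that every regular busy slot $s\ge t^{4/5}$ uses $k$. This is immediate if $k=i^*$, so suppose $k\ne i^*$. Let $s_0$ be the last empty slot before $s$. By (12), the process $\Lambda-yQ$ has drift at least $\Gamma$ in every regular slot. Since $Q(s_0)=0$,
$$\Lambda(s_0)\ge\Gamma s_0-O(t^{2/3}).$$
By (11), the process $\Lambda-\beta_*Q$ has drift at least $\Gamma$ in every regular slot of $(s_0,s)$. Hence
$$Z(s)-\beta_*Q(s)\ge\Gamma s-O(t^{2/3}).$$
Since $s^{9/10}\ge t^{18/25}$ and $18/25>2/3$, the target is rejected in slot $s$ when $t$ is large. So slot $s$ uses $k$.

It follows from (8) that, for all $s\le s'\le t$,
$$Q(s')-Q(s)\le-(x_k-a)(s'-s)+I(s')-I(s)+O(t^{4/5}).$$
Taking $s$ to be the last empty slot at or before $s'$ shows that $Q(s')=O(t^{4/5})$ for all $s'\le t$. Taking $s=\lceil t/2\rceil$ and $s'=t$ then shows that $[t/2,t)$ contains at least $(x_k-a)t/2-O(t^{4/5})$ empty slots.

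For large $t$, one of these slots, say $s_1$, is regular. Then $\min_in_i(s_1)\ge2\sqrt{t/2}>\sqrt t$. So no busy slot in $(s_1,t)$ is forced, and all of them use $k$. Since $Q(s_1)=0$, the event $B_t$ does not occur. ∎

## Appendix E: Proof of Lemma 5

We omit the time argument $s\le t$. On $\mathcal G(t,K)$, we have $n_i(z_i+\epsilon_i)^2\le K$ for every $i$. If $z_*>0$, then $(z_*+\epsilon)^2\ge z_*^{3/2}\epsilon^{1/2}$. Hence $\phi_*\le K/\sqrt\epsilon$ in all cases. Any server $i$ that is scheduled in a busy slot therefore has
$$\phi_i\le K/\sqrt\epsilon. \tag{16}$$

(a) If $z_*>0$, then $n_*\le K/\epsilon^2$. Otherwise $\phi_*=0$, so the choice of $j$ implies $z_j\le z_*$. Then either one of $n_j$ and $n_*$ is zero, or $\Delta_j\le\sqrt{K/n_j}+\sqrt{K/n_*}$. In both cases, $\min\{n_j,n_*\}\le4K/\Delta_j^2$. The bounds on $I(s)$ follow from (13) and $K\ge1$.

(b) Either $n_j\le4K/\epsilon_j^2$ or $z_j\ge|\epsilon_j|/2$. In the second case, (16) gives $n_j\le2^{3/2}K/(|\epsilon_j|^{3/2}\epsilon^{1/2})$. The claim follows because $\delta\le\min\{|\epsilon_j|,\epsilon\}$.

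(c) By (16), $Y_i\le t^{1/3}K^{2/3}\epsilon^{-1/3}$ just before each busy slot in which $i$ is used. The walk starts at zero and rises by at most one per step. Between such busy slots, it moves only in empty slots. Hence $Y_i(n_i(s))\le W$ for all $i$ and all $s\le t$. By (13), $Y_i(n_i(s))\ge-I(t)-(N-1)W\ge-NW$. ∎

## Appendix F: Proof of Lemma 6

We have $\sqrt{\ell K}\le|\epsilon_i|\ell/2+K/(2\delta)$. So on $\mathcal G(t,K)$, the increment of $Y_i$ over any $\ell$ consecutive steps among its first $t$ is at most
$$-\frac{\epsilon_i\ell}2+\frac K{2\delta}\quad\text{if }\epsilon_i>0,\qquad \frac{3|\epsilon_i|\ell}2+\frac K{2\delta}\quad\text{if }\epsilon_i<0. \tag{17}$$
By Lemma 5(b), a server with $\epsilon_j<0$ is used in at most $5K/(|\epsilon_j|\delta)$ busy slots before $t$. Substituting this and (17) into (13) gives, for $s\le t$,
$$\sum_{i:\,\epsilon_i>0}\epsilon_in_i(s)\le5I(s)+16NK/\delta. \tag{18}$$
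Put $J=NK/G$, and note that $J\ge1$. The following five classes cover all slots before $t$.

*Empty slots.* By Lemma 5(a), $I(t)=I(\sigma)\le5NK/\min\{\epsilon,\Delta\}^2\le5J$.

*Busy slots that use a server with $\epsilon_j<0$.* There are at most $5NK/\delta^2\le5J$ of these.

*Busy slots that use a suboptimal server with $\epsilon_j>0$.* Split these servers into two groups, according to whether $\epsilon_j\le\epsilon/2$. Consider a group that receives a busy slot before $t$. Let $s$ be the last such slot, let $j=u(s)$, and let $i$ be the slowest member of the group. Since $\Delta_j<\epsilon$, Lemma 5(a) and (18) bound the group's number of busy slots by
$$1+\frac{25NK}{\epsilon_i\Delta_j^2}+\frac{16NK}{\epsilon_i\delta}.$$
In the slower group, $\Delta_j\ge\epsilon/2\ge\Delta_i/2$. In the faster group, $\epsilon_i\ge\epsilon/2$. In both, $\epsilon_i\Delta_j^2\ge G/4$. So each group contributes at most $117J$.

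*Slots before $\sigma$ that use $i^*$.* By Lemma 5(a), either $n_*(\sigma)\le K/\epsilon^2\le J$, or $I(\sigma)\le5NK/\Delta^2$. In the second case, (18) gives $n_*(\sigma)\le41J$.

*Slots after $\sigma$.* The busy period containing $\sigma$ starts with one packet. By (17) and the bound on busy slots that follows it, each server adds at most $8K/\delta$ to the backlog between the start of this period and time $\sigma+1$. So $Q(\sigma+1)\le9NK/\delta$. The remaining $\ell=t-\sigma-1$ slots are busy and use $i^*$. Hence
$$0<Q(t)\le\frac{9NK}\delta-\frac{\epsilon\ell}2+\frac K{2\delta},$$
which gives $\ell\le19J$.

Adding the five bounds gives $t\le(5+5+234+41+19)J=304J$. ∎

## Appendix G: Proof of Lemma 7

Let $K=\theta t$. The symbol $C$ denotes constants that depend only on $\vec\mu$. For $\lambda$ near $\mu_i$, we have $\theta\le1$, and $v$ is bounded away from zero. By (5),
$$|r_j|\le|\beta_j|\sqrt{\theta/\theta_j}\le C\sqrt\theta\quad\text{for all }j.$$

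Suppose first that $i\ne i^*$. Then $\epsilon$ is bounded away from zero, and Lemma 5(a) gives $I(t)=I(\sigma)\le CK$. Hence $W\le C(t^{1/3}K^{2/3}+K)\le C\theta^{2/3}t$. Lemma 5(c) now gives $|V(t)|\le C\theta^{7/6}t$.

Suppose next that $i=i^*$. Then $\delta=\epsilon$, and every other $\epsilon_j$ is negative and bounded away from zero. By Lemma 5(b), each suboptimal server is used in at most $CK/\sqrt\epsilon$ busy slots before $t$. The same lemma and (13) give
$$I(t)=I(\sigma)\le N\big(n_{u(\sigma)}(\sigma)+1\big)\le CK/\sqrt\epsilon .$$
Thus $|Y_j(n_j(t))|\le n_j(t)\le CK/\sqrt\epsilon$ for $j\ne i^*$. By (13), $Y_*(n_*(t))\ge-CK/\sqrt\epsilon$. Since $r_*>0$ and $\epsilon^2\ge v\theta$,
$$V(t)\ge-C\sqrt\theta\,K/\sqrt\epsilon\ge-C\theta^{5/4}t\ge-C\theta^{7/6}t .$$
∎
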